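\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Optimal approximation constants for slice matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Li and Moosm\"uller showed that the Wasserstein error of one slice-matching step is at most twice the distance from the target measure to the shifts and scalings of the absolutely continuous source measure. We determine how far the factor $2$ can be lowered by any rule that sees the source and the same slices of the target, and returns a measure with those slices. In every dimension $n\ge2$, the optimal constant is $\sqrt2$. It is attained by an explicit rule, which runs sticky-particle dynamics in each slice for a random time and shuffles within the resulting clusters. We also find the exact price of this improvement: a rule with constant $C$ in general and constant $D$ on measures related by compatible maps has $C^2+D^2\ge4$, and equality is attained for every $C\in[\sqrt2,2]$. The optimal constant remains $\sqrt2$ for every prescribed finite set of directions containing an orthonormal basis. In contrast, $k$ steps of the usual iteration have constant $2^k$ in the worst case over bases. Finally, we give lower bounds tending to $\sqrt2$ as $n\to\infty$ in three settings where the directions may be chosen.
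\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Many tasks in data science, from color transfer to generative modeling, require turning a source distribution $\sigma$ into a target distribution $\mu$. Optimal transport does this in a canonical way, but it is expensive outside of dimension one. The slice-matching scheme of Piti\'e, Kokaram and Dahyot \cite{PKD} works only with one-dimensional projections, called slices. Each step selects an orthonormal basis and corrects the corresponding slices by monotone maps.

Most of the theory concerns the limit of many steps. Convergence under various assumptions is proved in \cite{PKD,Bonnotte,LM2}, and Thurin, Boyer and Nadjahi \cite{TBN} obtain rates for Gaussian measures. The extent to which the family of all slices controls the Wasserstein distance is studied in \cite{NWS,Zighem}. For a single step, Li and Moosm\"uller \cite{LM} proved that shifts and scalings are recovered exactly, and that an $\varepsilon$-perturbation of such a transformation is recovered with error at most $2\varepsilon$. To our knowledge, this factor has been neither improved nor shown to be sharp.

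We answer two questions raised by their estimate: (A) what is the best factor that any method can achieve from the same data? (B) which properties of slice matching must be given up to achieve it? Questions of type (A) have been studied for density estimation in total variation by Bousquet, Kane and Moran \cite{BKM}.

\subsection{Slice-matching rules}

Write $\mu^\theta$ for the pushforward of $\mu$ under $x\mapsto x\cdot\theta$. We call an orthogonal matrix $P=[\theta_1,\dots,\theta_n]$, or its set of columns, a \emph{frame}. The slice-matching operator of \cite{LM} is
\[
\U(\sigma,\mu,P)=(T_{\sigma,\mu;P})_\sharp\sigma,\qquad
T_{\sigma,\mu;P}(x)=\sum_{i=1}^n T_{\sigma^{\theta_i}}^{\mu^{\theta_i}}(x\cdot\theta_i)\,\theta_i,
\]
where $T_\alpha^\beta$ is the optimal transport map from $\alpha$ to $\beta$. Throughout, all measures have finite second moments and sources are absolutely continuous. Put
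\[
d(\sigma,\mu)=\inf\big\{W_2(S_\sharp\sigma,\mu):\ S(x)=ax+b,\ a>0,\ b\in\R^n\big\}.
\]
The estimate in question \cite[Proposition 4.10]{LM} reads
\begin{equation}\label{eq:LM}
W_2(\U(\sigma,\mu,P),\mu)\le 2\,d(\sigma,\mu).
\end{equation}
Moreover, by \cite[Corollary 4.7]{LM}, the error vanishes if $T_\sigma^\mu$ belongs to the set of \emph{$P$-compatible maps}
\[
\mathfrak S(P)=\Big\{x\mapsto\sum_{i=1}^n \psi_i(x\cdot\theta_i)\theta_i:\ \psi_i\text{ increasing}\Big\}.
\]
We compare $\U$ with the following class of methods, on which we place no computational restriction.

\begin{definition}[Rules and their constants]
Let $\Theta\subset S^{n-1}$ be finite and nonempty. A \emph{$\Theta$-rule} receives a source $\sigma$ and the slices $(\mu^\theta)_{\theta\in\Theta}$ of a target $\mu$. It returns a probability measure $\nu$, possibly random, with $\nu^\theta=\mu^\theta$ for all $\theta\in\Theta$. Its \emph{constant} is the least $C\in[0,\infty]$ such that
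\begin{equation}\label{eq:constant}
\E\, W_2^2(\nu,\mu)\le C^2d^2(\sigma,\mu)
\end{equation}
for all $\sigma$ and $\mu$. If $\Theta$ is a frame $P$, its \emph{compatible constant} $D$ is the least constant for which \eqref{eq:constant} holds on all pairs with $T_\sigma^\mu\in\mathfrak S(P)$.
\end{definition}

Thus $\U$ is a $P$-rule with $C\le2$ and $D=0$. Randomness is only a convenience: since $W_2^2(\cdot,\mu)$ is convex, replacing a random output by its mean measure increases neither constant.

\subsection{Main contributions}

The first theorem answers question (A).

\begin{theorem}[The optimal constant: summary of Proposition \ref{prop:finite-lower}, Theorem \ref{thm:sticky} and Corollary \ref{cor:finite-upper}]\label{thm:A}
Let $n\ge2$, and let $\Theta\subset S^{n-1}$ be a finite set containing a frame.
\begin{enumerate}
\item Every $\Theta$-rule has $C\ge\sqrt2$.
\item There is a $\Theta$-rule with $C=\sqrt2$. If $\Theta$ is a frame, the explicit rule of Definition \ref{def:sticky} has this constant.
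\end{enumerate}
\end{theorem}

Among all measures with the prescribed slices, $\U(\sigma,\mu,P)$ is closest to $\sigma$, and it retains the copula of $\sigma$; compare \cite{AJ}. Theorem \ref{thm:A} and the next result show that this natural choice does not minimize the worst-case error. Where a one-dimensional transport map stretches strongly, the order of the source points says little about the target. Our rule discards that order, and sticky particles determine where to do so.

The second theorem answers question (B).

\begin{theorem}[The price of exact recovery: summary of Corollaries \ref{cor:tradeoff-lower} and \ref{cor:tradeoff-upper}]\label{thm:B}
Let $n\ge2$ and $P\in O(n)$.
\begin{enumerate}
\item Every $P$-rule satisfies $C^2+D^2\ge4$, even if it is tested only on nondegenerate Gaussian measures. In particular, \eqref{eq:LM} is sharp, and no rule that recovers compatible targets exactly can improve it.
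\item For every $c\in[\sqrt2,2]$, some $P$-rule has $C=c$ and $D=\sqrt{4-c^2}$.
\end{enumerate}
\end{theorem}

We also show that the bound $2^k$, obtained by iterating \eqref{eq:LM}, is sharp when the frames are arbitrary (Example \ref{ex:steps}). By Theorem \ref{thm:A}, the same $nk$ slices suffice for the constant $\sqrt2$. All our results concern the approximation of the target measure. The explicit rule moves points by a Markov kernel, and we make no claim that it approximates the map $T_\sigma^\mu$ with the same constant.

\subsection{Structure of the paper}

Section \ref{sec:prelim} rewrites the problem in terms of covariances. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:upper} constructs rules that attain them. Section \ref{sec:choice} treats optimized, random and adaptive directions in high dimension. Section \ref{sec:conclusion} concludes, and the appendices contain the deferred proofs.

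\section{Preliminaries}\label{sec:prelim}

We use standard facts about optimal transport from \cite{Villani}. Let $\W_2(\R^n)$ be the space of probability measures with finite second moment, with the quadratic Wasserstein distance $W_2$. Its absolutely continuous members form the set $\W_{2,ac}(\R^n)$. The mean and variance of $\mu$ are
\[
E(\mu)=\int y\,d\mu(y),\qquad V(\mu)=\int\|y-E(\mu)\|^2\,d\mu(y).
\]
Both are determined by the slices of $\mu$ along any frame. We write $u_+=\max\{u,0\}$.

The \emph{maximal covariance} of $\alpha,\beta\in\W_2(\R^n)$ is
\[
\kappa(\alpha,\beta)=\max_{X\sim\alpha,\ Y\sim\beta}\E\big[(X-E(\alpha))\cdot(Y-E(\beta))\big].
\]
The independent coupling shows that $\kappa\ge0$. This fact is essential in both of our upper bounds.

\begin{lemma}\label{lem:cov}
Let $\sigma\in\W_{2,ac}(\R^n)$, and let $\mu,\nu\in\W_2(\R^n)$ have the same mean and variance. Then
\[
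d^2(\sigma,\mu)=V(\mu)-\frac{\kappa(\sigma,\mu)^2}{V(\sigma)},\qquad
W_2^2(\nu,\mu)=2V(\mu)-2\kappa(\nu,\mu).
\]
Consequently, for a possibly random $\nu$ of this kind, $\E W_2^2(\nu,\mu)\le2d^2(\sigma,\mu)$ holds if and only if
\begin{equation}\label{eq:goal}
\E\,\kappa(\nu,\mu)\ge\frac{\kappa(\sigma,\mu)^2}{V(\sigma)}.
\end{equation}
\end{lemma}

\begin{proof}
Expanding the square gives
\[
W_2^2(\alpha,\beta)=\|E(\alpha)-E(\beta)\|^2+V(\alpha)+V(\beta)-2\kappa(\alpha,\beta).
\]
This proves the second identity. It also shows that $d^2(\sigma,\mu)$ is the infimum over $a>0$ of $a^2V(\sigma)+V(\mu)-2a\kappa(\sigma,\mu)$. The first identity follows because $V(\sigma)>0$ and $\kappa(\sigma,\mu)\ge0$.
\end{proof}

We will also use the optimality of the monotone coupling on the line, in the following form. If $R$ is uniform on $(0,1)$, $w\in L^2(0,1)$ is nondecreasing, and a real random variable $Y$ has quantile function $g\in L^2(0,1)$, then
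\begin{equation}\label{eq:rearr}
\E[w(R)Y]\le\int_0^1w(s)g(s)\,ds.
\end{equation}

\section{Lower bounds for prescribed directions}\label{sec:lower}

Both lower bounds use two targets with identical slices and a source almost halfway between them. No measure with those slices can be halfway between the targets.

\subsection{One frame}

\begin{proposition}\label{prop:gauss}
Let $n\ge2$, $P\in O(n)$ and $\delta>0$. There are distinct nondegenerate Gaussian measures $\sigma,\mu_+,\mu_-$ with the following properties. The map $T_\sigma^{\mu_+}$ is linear and belongs to $\mathfrak S(P)$. The targets $\mu_\pm$ have the same slices along $P$, and every $\nu$ with these slices satisfies
\begin{equation}\label{eq:two-targets}
W_2^2(\nu,\mu_+)+W_2^2(\nu,\mu_-)\ge(4-\delta)\max_\pm W_2^2(\sigma,\mu_\pm).
\end{equation}
\end{proposition}

\begin{proof}
Use coordinates in which $P=I$, and let $0<\varepsilon,\eta<1$. Take independent $Z\sim N(0,1)$ and $G\sim N(0,I)$, and let $\mu_\pm$ be the law of
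\[
Y_\pm=Z(e_1\pm\varepsilon e_2)+\eta G.
\]
These measures have the same coordinate marginals. Let $\sigma$ be the law of $LY_+$, where $L=\operatorname{diag}(1,\eta,1,\dots,1)$. Then $T_\sigma^{\mu_+}=L^{-1}\in\mathfrak S(P)$. Since $LY_+$ and $Y_\pm$ differ only in the second coordinate,
\[
W_2(\sigma,\mu_\pm)\le\|(\eta\mp1)\varepsilon Z+(\eta-1)\eta G_2\|_{L^2}\le\varepsilon+2\eta.
\]

The functions $\ell_\pm(y)=(y_2\mp\varepsilon y_1)/\sqrt{1+\varepsilon^2}$ are $1$-Lipschitz, and $\|\ell_\pm\|_{L^2(\mu_\pm)}=\eta$. Hence $\|\ell_\pm\|_{L^2(\nu)}\le W_2(\nu,\mu_\pm)+\eta$. On the other hand, the marginals of $\nu$ determine
\[
\int(\ell_+^2+\ell_-^2)\,d\nu=\frac{2}{1+\varepsilon^2}\int(y_2^2+\varepsilon^2y_1^2)\,d\nu\ge\frac{4\varepsilon^2}{1+\varepsilon^2}.
\]
The triangle inequality in $\R^2$ now gives
\[
\big(W_2^2(\nu,\mu_+)+W_2^2(\nu,\mu_-)\big)^{1/2}\ge\frac{2\varepsilon}{\sqrt{1+\varepsilon^2}}-\sqrt2\,\eta.
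\]
Choose $\eta=\varepsilon^2$ and $\varepsilon$ sufficiently small.
\end{proof}

\begin{corollary}\label{cor:tradeoff-lower}
For $n\ge2$, every $P$-rule has $C^2+D^2\ge4$, even when restricted to nondegenerate Gaussians. In particular, the constant of $\U$ equals $2$.
\end{corollary}

\begin{proof}
The rule receives the same input for $(\sigma,\mu_+)$ and $(\sigma,\mu_-)$. Since $d\le W_2$, the expectation of the left side of \eqref{eq:two-targets} is at most $(D^2+C^2)\max_\pm W_2^2(\sigma,\mu_\pm)$. Let $\delta\to0$.
\end{proof}

\begin{remark}
The operator $\U$ is invariant under the action of $\mathfrak S(P)$ on the source \cite[Proposition 4.5]{LM}. This property also forces $C\ge2$. Indeed, a rule with finite constant returns $\mu_+$ on the pair $(\mu_+,\mu_+)$. If it is invariant, it does so on $(\sigma,\mu_+)$ too, and the first term of \eqref{eq:two-targets} vanishes.
\end{remark}

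\subsection{Finitely many directions}

Sufficiently many generic slices determine a Gaussian measure, so a different example is needed for general $\Theta$. We adapt the classical parity construction of sets with equal projections, known in tomography as switching components \cite{Gardner}.

\begin{proposition}\label{prop:finite-lower}
Let $n\ge2$ and $\Theta=\{\theta_1,\dots,\theta_k\}\subset S^{n-1}$. Every $\Theta$-rule has $C\ge\sqrt2$. This remains true if the output is required to match only the slice along $\theta_1$.
\end{proposition}

\begin{proof}
Choose $a_j\perp\theta_j$ with $\|a_j\|=2^j$. For $s\in\{-1,1\}^k$, put
\[
c_s=\sum_{j=1}^k s_ja_j,\qquad \chi(s)=\prod_{j=1}^k s_j.
\]
Considering the largest index at which $s$ and $s'$ differ shows that $\|c_s-c_{s'}\|\ge4$ for $s\ne s'$. Choose $0<\varepsilon\le1/2$ so small that any two of the numbers $c_s\cdot\theta_1$ are either equal or more than $4\varepsilon$ apart. Let $\mu_\pm$ be uniform on
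\[
Z_\pm=\big\{c_s\pm\varepsilon\chi(s)\theta_1:\ s\in\{-1,1\}^k\big\}.
\]
Changing the sign of $s_j$ preserves $c_s\cdot\theta_j$ and reverses $\chi(s)$. Therefore $\mu_+^{\theta_j}=\mu_-^{\theta_j}$ for all $j$.

Suppose $\nu^{\theta_1}=\mu_+^{\theta_1}$. For $\nu$-almost every $y$, there is an $s'$ with $|(y-c_{s'})\cdot\theta_1|=\varepsilon$. We claim that every such $y$ satisfies
\begin{equation}\label{eq:pointwise}
\dist(y,Z_+)^2+\dist(y,Z_-)^2\ge4\varepsilon^2.
\end{equation}
If $\|y-c_s\|>3\varepsilon$ for all $s$, both distances exceed $2\varepsilon$. Otherwise, fix $s$ with $\|y-c_s\|\le3\varepsilon$. Then $|(c_s-c_{s'})\cdot\theta_1|\le4\varepsilon$, so this quantity vanishes and $\|y-c_s\|\ge\varepsilon$. The two points $c_s\pm\varepsilon\theta_1$ lie within $4\varepsilon$ of $y$, while all other points of $Z_+\cup Z_-$ are at distance at least $4-4\varepsilon\ge4\varepsilon$. By the parallelogram law, the left side of \eqref{eq:pointwise} equals $2\|y-c_s\|^2+2\varepsilon^2$, which proves the claim.

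Integrating \eqref{eq:pointwise} gives $W_2^2(\nu,\mu_+)+W_2^2(\nu,\mu_-)\ge4\varepsilon^2$. Let $\sigma$ be uniform on the union of the balls $B(c_s,\eta)$, where $0<\eta<1$. Then $d(\sigma,\mu_\pm)\le\varepsilon+\eta$. The rule cannot distinguish the two targets, so $2C^2(\varepsilon+\eta)^2\ge4\varepsilon^2$. Let $\eta\to0$.
\end{proof}

The usual way to use several frames is the iteration $\sigma_{j+1}=\U(\sigma_j,\mu,P_j)$. For nondegenerate Gaussians all iterates are nondegenerate Gaussians, and \eqref{eq:LM} gives $W_2(\sigma_k,\mu)\le2^kd(\sigma_0,\mu)$. This cannot be improved uniformly in the frames.

\begin{example}[The error can almost double at every step]\label{ex:steps}
Let $n\ge2$, $k\ge1$ and $1<q<2$. Put $\alpha_j=q^j\alpha_0$, with $0<\alpha_k<\pi/2$, and $u(\alpha)=e_1\cos\alpha+e_2\sin\alpha$. With $\beta_j=\alpha_{j+1}/2\in(0,\alpha_j)$, take
\begin{gather*}
\mu=N(0,e_1e_1^t+\eta I),\qquad \sigma_0=N\big(0,u(\alpha_0)u(\alpha_0)^t+\eta I\big),\\
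P_j=[u(\beta_j),u(\beta_j+\pi/2),e_3,\dots,e_n].
\end{gather*}
A step multiplies each frame coordinate by the ratio of the two standard deviations, and so leaves the last $n-2$ coordinates unchanged. In the frame $P_j$, the first two coordinates of $u(\alpha_j)$ are positive, and those of $e_1$ are $(\cos\beta_j,-\sin\beta_j)$. In the limit $\eta\to0$, the step therefore sends $u(\alpha_j)$ to the vector with coordinates $(\cos\beta_j,\sin\beta_j)$, which is $u(\alpha_{j+1})$. By induction, the covariance of $\sigma_j$ tends to $u(\alpha_j)u(\alpha_j)^t$. Hence
\[
\lim_{\eta\to0}\frac{W_2(\sigma_k,\mu)}{W_2(\sigma_0,\mu)}=\frac{\|u(\alpha_k)-e_1\|}{\|u(\alpha_0)-e_1\|}=\frac{\sin(q^k\alpha_0/2)}{\sin(\alpha_0/2)}.
\]
This tends to $2^k$ as $\alpha_0\to0$ and $q\to2$.
\end{example}

\begin{remark}
If no slice has to be matched, the constant $\sqrt2$ is easy to reach: by Lemma \ref{lem:cov}, it suffices to shift and scale $\sigma$ to the mean and variance of $\mu$. For one frame, no better dimension-free constant exists even then. Indeed, given $\sigma=N(0,I)$ and standard normal slices along $P$, a method with finite constant must return $\sigma$. The law $\mu$ of $Z\sum_i\theta_i$, with $Z\sim N(0,1)$, has those slices, while $W_2^2(\sigma,\mu)=2n-2\sqrt n$ and $d^2(\sigma,\mu)=n-1$. The next section thus shows that matching all the slices costs nothing in the dimension-free constant.
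\end{remark}

\section{Rules with the optimal constant}\label{sec:upper}

A factor $2$ in squared error is familiar from resampling. If $Y'$ is a conditionally independent copy of $Y$ given $X$, then $\E|Y-Y'|^2=2\E\operatorname{Var}(Y\mid X)$. Blau and Michaeli \cite{BM} use this identity to bound the cost of requiring an estimator to have the correct distribution. Such resampling needs the joint law of $(X,Y)$. A rule does not know this law, and its output must serve all targets with the given slices at once.

\subsection{Sticky slice matching}

Let $f,g\in L^2(0,1)$ be nondecreasing with mean zero. Think of particles labeled by $s\in(0,1)$, which start at $f(s)$ with velocity $-g(s)$ and stick together on collision, conserving momentum. We use the classical description of this motion by convex envelopes; see Brenier and Grenier \cite{BG} and Natile and Savar\'e \cite{NS}. For $t\ge0$, put
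\[
H_t(s)=\int_0^s(f-tg),\qquad 0\le s\le1,
\]
and let $\Gamma_t$ be the greatest convex minorant of $H_t$. The \emph{clusters at time $t$} are the connected components of the open set $\{\Gamma_t<H_t\}\subset(0,1)$. The position function $w_t=\Gamma_t'$ is nondecreasing and constant on each cluster. Let $g_t$ be obtained from $g$ by replacing it, on each cluster, with its average over that cluster.

\begin{lemma}\label{lem:flow}
The endpoints of the cluster containing $s$ at time $t$, and the value $g_t(s)$, are measurable in $(t,s)$. In $L^2(0,1)$,
\begin{equation}\label{eq:flow}
w_t=f-\int_0^tg_r\,dr,\qquad \|g_r\|\le\|g\|.
\end{equation}
Moreover, $\langle w_t,g\rangle\ge0$ and $\int_0^t2\langle w_r,g\rangle\,dr=\|f\|^2-\|w_t\|^2$.
\end{lemma}

\begin{proof}
These facts belong to the theory in \cite{BG,NS}. A direct proof is given in Appendix \ref{app:flow}.
\end{proof}

Now fix $\sigma$, $\mu$ and $P=[\theta_1,\dots,\theta_n]$. Let $f_i$ and $g_i$ be the quantile functions of $\sigma^{\theta_i}$ and $\mu^{\theta_i}$, with their means subtracted. Apply the construction above to each pair $(f_i,g_i)$. From here on, $f,g,w_t,g_t$ denote the resulting $n$-tuples, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(0,1)^n$. Since $\|f\|^2=V(\sigma)$, Lemma \ref{lem:flow} gives
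\begin{equation}\label{eq:z}
z(t):=\langle w_t,g\rangle\ge0,\qquad \int_0^\infty2z(t)\,dt\le V(\sigma).
\end{equation}

\begin{definition}[Sticky slice matching]\label{def:sticky}
Let $X\sim\sigma$ and $R_i=F_{\sigma^{\theta_i}}(X\cdot\theta_i)$, where $F$ denotes the distribution function. If $R_i$ lies in a cluster of the $i$th slice at time $t$, draw $R_{i,t}$ uniformly from that cluster, using independent randomness for each $i$. Otherwise, put $R_{i,t}=R_i$. Let $\nu_t$ be the law of
\[
Y_t=E(\mu)+\sum_{i=1}^ng_i(R_{i,t})\,\theta_i.
\]
The rule returns $\nu_\tau$, where the time $\tau$ has density $2z(t)/V(\sigma)$ on $(0,\infty)$. Any remaining probability is placed at $\tau=0$.
\end{definition}

Each $R_i$ is uniform on $(0,1)$ because $\sigma$ is absolutely continuous, and shuffling within clusters preserves this law. Hence $\nu_t^{\theta_i}=\mu^{\theta_i}$ for all $i$ and $t$. The construction uses only these slices of $\mu$, so it defines a $P$-rule. There are no clusters at time zero, and $\nu_0=\U(\sigma,\mu,P)$. The density of $\tau$ is the rate at which the particle system loses variance, divided by its initial variance.

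\begin{example}
Suppose that the $i$th slices of $\sigma$ and $\mu$ are Gaussian, with standard deviations $a_i,b_i>0$. The $i$th slice has no cluster until time $a_i/b_i$, and a single cluster afterwards. Thus
\[
\mathbb P(\tau>t)=\frac{\sum_i(a_i-tb_i)_+^2}{\sum_ia_i^2}.
\]
The rule matches coordinate $i$ monotonically if its stretching factor $b_i/a_i$ is at most $1/\tau$. It resamples the other coordinates independently.
\end{example}

\begin{remark}
Applying $S(x)=ax+b$, with $a>0$, to the source multiplies all times in Definition \ref{def:sticky} by $a$. Applying it to the target divides them by $a$. Hence the rule retains, in law, the invariance and equivariance of $\U$ under shifts and scalings \cite[Proposition 4.2]{LM}.
\end{remark}

\subsection{The error bound}

\begin{theorem}\label{thm:sticky}
For all $\sigma\in\W_{2,ac}(\R^n)$, $\mu\in\W_2(\R^n)$ and $P\in O(n)$, sticky slice matching satisfies
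\[
\E\,W_2^2(\nu_\tau,\mu)\le2\,d^2(\sigma,\mu).
\]
In particular, the mean measure $\bar\nu=\E\nu_\tau$ has the slices of $\mu$ along $P$, and $W_2(\bar\nu,\mu)\le\sqrt2\,d(\sigma,\mu)$.
\end{theorem}

\begin{proof}
We verify \eqref{eq:goal}. After translations, assume that $E(\sigma)=E(\mu)=0$. Let $(X,Y)$ be an optimal coupling of $\sigma$ and $\mu$, independent of the randomness used for shuffling. Define $h\in L^2(0,1)^n$ and $\phi:[0,\infty)\to\R$ by
\[
h_i(R_i)=\E[Y\cdot\theta_i\mid R_i],\qquad
\phi(t)=\langle w_t,h\rangle=\sum_{i=1}^n\E\big[w_{i,t}(R_i)\,Y\cdot\theta_i\big].
\]
Since $f_i(R_i)=X\cdot\theta_i$ almost surely,
\begin{equation}\label{eq:phi0}
\phi(0)=\kappa(\sigma,\mu)\ge0.
\end{equation}
Each $w_{i,t}$ is nondecreasing, and $Y\cdot\theta_i$ has quantile function $g_i$. Thus \eqref{eq:rearr} yields
\begin{equation}\label{eq:phiz}
\phi(t)\le z(t).
\end{equation}
Conditionally on $(X,Y)$, the mean of $g_i(R_{i,t})$ is $g_{i,t}(R_i)$. By \eqref{eq:flow}, the function $\phi$ is Lipschitz, and for almost every $t$,
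\begin{equation}\label{eq:phiprime}
-\phi'(t)=\langle g_t,h\rangle=\E[Y_t\cdot Y]\le\kappa(\nu_t,\mu).
\end{equation}
Both $z(t)$ and $\kappa(\nu_t,\mu)$ are nonnegative. Therefore \eqref{eq:phiz} and \eqref{eq:phiprime} imply
\[
-\frac{d}{dt}\,\phi(t)_+^2\le2\phi(t)_+\,\kappa(\nu_t,\mu)\le2z(t)\,\kappa(\nu_t,\mu)
\]
almost everywhere. By \eqref{eq:z}, there are times $t_j\to\infty$ with $z(t_j)\to0$, and hence $\phi(t_j)_+\to0$. Integrating up to $t_j$, passing to the limit and using \eqref{eq:phi0}, we obtain
\[
\kappa(\sigma,\mu)^2\le\int_0^\infty2z(t)\,\kappa(\nu_t,\mu)\,dt\le V(\sigma)\,\E\,\kappa(\nu_\tau,\mu).
\]
This is \eqref{eq:goal}. The assertion about $\bar\nu$ follows from the convexity of $W_2^2(\cdot,\mu)$.
\end{proof}

\begin{corollary}\label{cor:tradeoff-upper}
Let $n\ge2$ and $0\le\lambda\le1$. The $P$-rule that uses sticky slice matching with probability $\lambda$, and $\U$ otherwise, has $C^2=4-2\lambda$ and $D^2=2\lambda$.
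\end{corollary}

\begin{proof}
Theorem \ref{thm:sticky} and \eqref{eq:LM} give $C^2\le2\lambda+4(1-\lambda)$. Since $\U$ is exact on compatible pairs, $D^2\le2\lambda$. These two bounds sum to $4$, so both are equalities by Corollary \ref{cor:tradeoff-lower}.
\end{proof}

\subsection{Finitely many directions}

Slices along nonorthogonal directions cannot be corrected separately. In this case we prove existence by a minimax argument, a tool also used in \cite{BKM}. The main estimate is a form of the Schur test for nonnegative matrices.

\begin{theorem}\label{thm:convex}
Let $\mathcal M\subset\W_2(\R^n)$ be nonempty, compact and closed under finite mixtures. Suppose that its members have a common mean and a common variance. For every $\sigma\in\W_{2,ac}(\R^n)$, there is $\nu\in\mathcal M$ such that
\[
W_2(\nu,\mu)\le\sqrt2\,d(\sigma,\mu)\qquad\text{for all }\mu\in\mathcal M.
\]
\end{theorem}

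\begin{proof}
For each $\mu$, the inequality defines a closed subset of $\mathcal M$. By compactness, it suffices to satisfy it for finitely many targets $\mu_1,\dots,\mu_N$. In $L^2(\sigma;\R^n)$, put
\[
x=\frac{\operatorname{id}-E(\sigma)}{\sqrt{V(\sigma)}},\qquad h_j=T_\sigma^{\mu_j}-E(\mu_j),\qquad c_j=\langle x,h_j\rangle=\frac{\kappa(\sigma,\mu_j)}{\sqrt{V(\sigma)}}\ge0.
\]
Then $\|x\|=1$. The symmetric matrix $a_{jl}=\kappa(\mu_j,\mu_l)$ satisfies $a_{jl}\ge\langle h_j,h_l\rangle_+$.

Let $p$ be a probability vector, and put $m=\max_l\sum_jp_ja_{jl}$. Then
\begin{align*}
\Big(\sum_jp_jc_j^2\Big)^2
&=\Big\langle x,\sum_jp_jc_jh_j\Big\rangle^2
\le\sum_{j,l}p_jp_lc_jc_l\langle h_j,h_l\rangle\\
&\le\sum_{j,l}p_jp_l\,\frac{c_j^2+c_l^2}{2}\,a_{jl}
\le m\sum_lp_lc_l^2.
\end{align*}
Since $m\ge0$, it follows that $\max_l\sum_jp_j(a_{jl}-c_j^2)\ge0$ for every $p$. By von Neumann's minimax theorem, there is a probability vector $q$ with $\sum_lq_la_{jl}\ge c_j^2$ for all $j$.

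Set $\nu=\sum_lq_l\mu_l\in\mathcal M$. Mixing optimal couplings, and using that all means agree, gives $\kappa(\nu,\mu_j)\ge\sum_lq_la_{jl}\ge c_j^2$. Lemma \ref{lem:cov} completes the proof.
\end{proof}

\begin{corollary}\label{cor:finite-upper}
If the finite set $\Theta$ contains a frame, there is a deterministic $\Theta$-rule with $C\le\sqrt2$.
\end{corollary}

\begin{proof}
Let $\mathcal M$ consist of all probability measures with the received slices. It is nonempty, closed, and closed under mixtures. The slices along the frame fix the mean and variance. They also make $\|y\|^2$ uniformly integrable over $\mathcal M$, so $\mathcal M$ is compact in $W_2$. Return a measure provided by Theorem \ref{thm:convex}.
\end{proof}

\section{Choosing the directions}\label{sec:choice}

The examples of Section \ref{sec:lower} depend on the directions. One might hope to avoid them by optimizing the frame, drawing it at random, or selecting directions adaptively. We give a high-dimensional lower bound for each possibility.

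A frame chosen with full knowledge of $\mu$ can itself carry information about $\mu$, so in that case we restrict the output. Call $\nu$ \emph{slicewise along $P$} if it is obtained from $X\sim\sigma$ by applying to each coordinate $X\cdot\theta_i$, independently, a Markov kernel that sends $\sigma^{\theta_i}$ to $\mu^{\theta_i}$. This includes $\U(\sigma,\mu,P)$ and all the measures $\nu_t$.

\begin{proposition}\label{prop:choice}
Let $n\ge2$ and $\sigma=N(0,\eta I)$ with $\eta>0$. In each of the following settings, there is a centered target $\mu$ with $V(\mu)>0$ for which the output satisfies
\[
\E\,W_2^2(\nu,\mu)\ge(2-\delta)\,V(\mu).
\]
\begin{enumerate}
\item The output is slicewise along some frame. Here $\delta=(8\log n+6)/n$, and one target works for all frames, all kernels and all $\eta$.
\item A frame $P$ is drawn from a distribution that does not depend on the target, and a $P$-rule, measurable jointly in $P$ and its input, is applied. Here $\delta=2\sqrt{3/(n+2)}$.
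\item A deterministic procedure queries at most $k$ slices of the target, choosing each direction from $\sigma$ and the previous answers. The queried directions contain a frame along which the output matches the target. Here $\delta=2(2k/n^2)^{1/4}$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:choice}.
\end{proof}

Since $d^2(\sigma,\mu)\le V(\mu)$, the constant is at least $\sqrt2-o(1)$ as $n\to\infty$ in (1) and (2), and also in (3) when $k=o(n^2)$. In (1), we have $W_2^2(\sigma,\mu)\to V(\mu)$ as $\eta\to0$. So in high dimension there is a pair for which one slice-matching step increases the distance to the target by a factor close to $\sqrt2$, whichever frame is used.

\section{Conclusion}\label{sec:conclusion}

For prescribed directions containing a frame, in dimension $n\ge2$, the factor $2$ of Li and Moosm\"uller can be lowered to $\sqrt2$ and no further. Their operator is optimal among one-frame rules that recover compatible targets exactly. Mixing it with sticky slice matching gives every optimal compromise between the two requirements.

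Two questions remain. We have not determined the optimal constant for a Haar-random frame in fixed dimension; Theorem \ref{thm:sticky} and Proposition \ref{prop:choice} show that it tends to $\sqrt2$ as $n\to\infty$. Also, our rule for several frames is not explicit, and it would be useful to have one built from one-dimensional operations.

\begin{thebibliography}{99}

\bibitem{AJ} A. Alfonsi and B. Jourdain, \emph{A remark on the optimal transport between two probability measures sharing the same copula}, arXiv:1307.4249, 2013.

\bibitem{Barvinok} A. Barvinok, \emph{Problems of distance geometry and convex properties of quadratic maps}, Discrete Comput. Geom. 13 (1995), 189--202.

\bibitem{BM} Y. Blau and T. Michaeli, \emph{The perception-distortion tradeoff}, Proc. CVPR, 2018.

\bibitem{Bonnotte} N. Bonnotte, \emph{Unidimensional and evolution methods for optimal transportation}, PhD thesis, Universit\'e Paris-Sud, 2013.

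\bibitem{BKM} O. Bousquet, D. Kane and S. Moran, \emph{The optimal approximation factor in density estimation}, Proc. COLT, 2019.

\bibitem{BG} Y. Brenier and E. Grenier, \emph{Sticky particles and scalar conservation laws}, SIAM J. Numer. Anal. 35 (1998), 2317--2328.

\bibitem{Gardner} R. J. Gardner, \emph{Geometric Tomography}, 2nd ed., Cambridge University Press, 2006.

\bibitem{LM} S. Li and C. Moosm\"uller, \emph{Approximation properties of slice-matching operators}, arXiv:2310.10869, 2023.

\bibitem{LM2} S. Li and C. Moosm\"uller, \emph{Measure transfer via stochastic slicing and matching}, arXiv preprint, 2023.

\bibitem{NS} L. Natile and G. Savar\'e, \emph{A Wasserstein approach to the one-dimensional sticky particle system}, SIAM J. Math. Anal. 41 (2009), 1340--1365.

\bibitem{NWS} J. Niles-Weed and J. Shkrob, \emph{Nearly sharp comparison results for sliced and max-sliced Wasserstein distances}, arXiv:2608.13374, 2026.

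\bibitem{Pataki} G. Pataki, \emph{On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues}, Math. Oper. Res. 23 (1998), 339--358.

\bibitem{PKD} F. Piti\'e, A. C. Kokaram and R. Dahyot, \emph{Automated colour grading using colour distribution transfer}, Comput. Vis. Image Underst. 107 (2007), 123--137.

\bibitem{TBN} G. Thurin, C. Boyer and K. Nadjahi, \emph{Convergence rates for distribution matching with sliced optimal transport}, arXiv:2602.10691, 2026.

\bibitem{Villani} C. Villani, \emph{Topics in Optimal Transportation}, American Mathematical Society, 2003.

\bibitem{Zighem} A. Zighem, \emph{Sharp comparisons of Wasserstein distances with their sliced variants}, arXiv:2612.02888, 2026.

\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:upper}}\label{app:flow}

\begin{proof}[Proof of Lemma \ref{lem:flow}]
Put $B(s)=\int_0^sg$, so that $H_t=H_0-tB$. The envelope $\Gamma_t$ is continuous, agrees with $H_t$ outside the clusters, and is affine on each cluster. Also, $\|\Gamma_t-\Gamma_r\|_\infty\le|t-r|\,\|B\|_\infty$. Hence $\{(t,s):\Gamma_t(s)<H_t(s)\}$ is open, and the endpoints of the cluster containing $s$ are semicontinuous functions on this set. This proves the measurability assertions. Jensen's inequality gives $\|g_t\|\le\|g\|$.

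Fix $s\in[0,1]$. If $s$ lies in a cluster at time $t$, let $\pi_{t,s}$ be the probability measure on its two endpoints with mean $s$. Otherwise, let $\pi_{t,s}=\delta_s$. For every probability measure $\pi$ on $[0,1]$ with mean $s$,
\[
\Gamma_t(s)\le\int\Gamma_t\,d\pi\le\int(H_0-tB)\,d\pi,
\]
with equality throughout for $\pi=\pi_{t,s}$. Thus $t\mapsto\Gamma_t(s)$ is a minimum of affine functions, and $-\int B\,d\pi_{t,s}$ is a supergradient at $t$. As a function of $s$, the integral $\int B\,d\pi_{t,s}$ interpolates $B$ linearly across the clusters, so it equals $\int_0^sg_t$.

The function $t\mapsto\Gamma_t(s)$ is Lipschitz, and its derivative agrees with this supergradient almost everywhere. Moreover, $\Gamma_0=H_0$ because $f$ is nondecreasing. It follows that
\[
\Gamma_t(s)=\int_0^sf(u)\,du-\int_0^t\!\int_0^sg_r(u)\,du\,dr.
\]
Fubini's theorem and differentiation in $s$ give \eqref{eq:flow}.

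Since $w_t$ is constant on clusters, $\langle w_t,g_t\rangle=\langle w_t,g\rangle$. Therefore $\frac{d}{dt}\|w_t\|^2=-2\langle w_t,g\rangle$ almost everywhere, which integrates to the stated identity. Finally, $w_t$ and $g$ are nondecreasing and $g$ has mean zero, so
\[
2\langle w_t,g\rangle=\int_0^1\!\int_0^1(w_t(s)-w_t(u))(g(s)-g(u))\,ds\,du\ge0.\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:choice}}\label{app:choice}

In all three parts, the output has the mean and variance of the target. By Lemma \ref{lem:cov}, it suffices to show that $\E\kappa(\nu,\mu)\le\delta V(\mu)/2$.

\begin{proof}[Proof of Proposition \ref{prop:choice}(1)]
Put $p=1/(2n^3)$ and $\mu=(1-p)\delta_0+pN(0,I)$, so that $V(\mu)=np$. The coordinates of $\sigma$ are independent in every frame. Hence any slicewise output is the law of a vector $U$ whose frame coordinates $U_i$ are independent, each with law $(1-p)\delta_0+pN(0,1)$.

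Couple $U$ arbitrarily with $Y\sim\mu$. Let $A$ be the event that $U$ has at least two nonzero coordinates. By independence, $\E[\|U\|^2\mathbf 1_A]\le n^2p^2$. The Cauchy--Schwarz inequality gives
\[
\E[U\cdot Y\,\mathbf 1_A]\le np\sqrt{np}=p/\sqrt2.
\]
Outside $A$, the sum $U\cdot Y$ has at most one nonzero term. With $a=4\log n$, we therefore have
\[
U\cdot Y\,\mathbf 1_{A^c}\le a\,\mathbf 1_{\{Y\ne0\}}+\frac12\sum_{i=1}^n\big[(U_i^2-a)_++(Y_i^2-a)_+\big].
\]
Let $Z\sim N(0,1)$. Since $u_+\le(4/e)e^{u/4}$ and $\E e^{Z^2/4}=\sqrt2$, the right side has expectation
\[
pa+np\,\E(Z^2-a)_+\le p\big(4\log n+4\sqrt2/e\big).
\]
Adding the two bounds gives $\kappa(\nu,\mu)\le p(4\log n+3)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:choice}(2)]
Let $v$ be uniform on $S^{n-1}$, independently of $P$ and of the randomness of the rule. Take $\mu_v=N(0,vv^t)$, which has variance $1$. In the coordinates of $P$, the rule receives the slices $N(0,v_i^2)$. Given $P$, these slices and the randomness of the rule, the signs of the $v_i$ are independent and uniform.

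The covariance matrix $\Sigma$ of the output has diagonal entries $v_i^2$ and does not depend on those signs. By Cauchy--Schwarz, $\kappa(\nu,\mu_v)^2\le v^t\Sigma v$. Averaging first over the signs gives
\[
\E\,\kappa(\nu,\mu_v)^2\le\E\sum_{i=1}^nv_i^4=\frac{3}{n+2}.
\]
Hence some fixed $v$ satisfies $\E\kappa(\nu,\mu_v)\le\sqrt{3/(n+2)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:choice}(3)]
Answer every query with $N(0,1)$. Let $\Theta$ be the resulting set of directions, $\nu$ the output, and $\Sigma$ its covariance matrix. Then $\nu$ is centered and $\tr\Sigma=n$. The procedure gives this same output for every target $N(0,\Lambda)$ with $\Lambda$ in
\[
\mathcal C=\{\Lambda\succeq0:\ \theta^t\Lambda\theta=1\text{ for all }\theta\in\Theta\}.
\]
All members of $\mathcal C$ have trace $n$, since $\Theta$ contains a frame. Thus $\mathcal C$ is compact and convex, and it contains $I$. Choose an extreme point $\Lambda$ that minimizes $\tr(\Sigma\Lambda)$ over $\mathcal C$. Then $\tr(\Sigma\Lambda)\le n$.

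The rank $r$ of $\Lambda$ satisfies $r(r+1)/2\le k$, by the argument of Barvinok and Pataki \cite{Barvinok,Pataki}. Indeed, otherwise there is a nonzero symmetric matrix $Q$, with range inside that of $\Lambda$, such that $\theta^tQ\theta=0$ for all $\theta\in\Theta$. Then $\Lambda\pm\varepsilon Q\in\mathcal C$ for small $\varepsilon$, contradicting extremality.

Take $\mu=N(0,\Lambda)$. Write $Y\sim\mu$ as $\Lambda^{1/2}G$, where $G$ is standard Gaussian on the range of $\Lambda$. For any coupling with $U\sim\nu$,
\[
\E[U\cdot Y]=\E[\Lambda^{1/2}U\cdot G]\le\sqrt{r\tr(\Sigma\Lambda)}\le(2k)^{1/4}\sqrt n.
\]
Since $V(\mu)=n$, this is the required bound.
\end{proof}

\end{document}
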